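# The Value of History for Aggregate Estimation Over Growing Hidden Web Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden web database answers a limited number of top-$k$ queries per round. We ask how large this budget must be to track its size $n$ within relative error $\varepsilon$. We assume that the size follows a nondecreasing curve up to a constant factor, that updates do not react to our queries, and that *drift is bounded*: once a lexicographic range holds $k$ tuples, its share of the database changes by at most a constant factor. The data may be arbitrarily skewed, and every tuple may be replaced in every round.

For every curve we give an explicit formula for the budget, counted in *page reads*, each of which fetches the next $k$ tuples from a given point. One algorithm, told the current size up to a constant factor, attains the formula up to a constant in every round. For small $\varepsilon$, large domains and a large enough drift constant, no algorithm beats the formula by more than a factor $O(\log\log n)$. For constant or polynomial growth the bounds match, and the cost is governed by the harmonic sum of past sizes. For arbitrary conjunctive queries over $\Theta(\log^2 n)$ Boolean attributes, our bounds match up to polylogarithmic factors, and using history can be exponentially cheaper than restarting.

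## 1. INTRODUCTION

In this paper, we determine how much past query answers can reduce the cost of estimating aggregates over a growing hidden database with bounded drift.

**Hidden Web Databases:** A search form accepts a conjunction of attribute values and shows at most $k$ matches, chosen by an unknown ranking. An outside observer who wants a COUNT or a SUM must infer it from such answers, under a quota of queries per round.

**Problem Motivations:** Liu, Thirumuruganathan, Zhang and Das [1] introduced the problem of tracking these aggregates as the database changes. Their central question was whether to reissue old queries or to restart. Their estimators update random drill downs [2] in a query tree, and their guarantees compare these estimators with restarted drill downs. This leaves three questions.

- What budget is necessary and sufficient for a given accuracy?
- How much can the best use of history save over the best restarting algorithm?
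- Does history still help when no tuple survives from one round to the next?

**Challenges:** The variance of a uniform drill down can be exponential in the number of attributes. More fundamentally, an overflowing query looks the same whether it matches $2k$ tuples or half of the database.

History helps because a region that is huge today may once have been small enough to read. That observation cannot be repeated later. An estimator must therefore choose which regions to keep following while they are still cheap, without knowing how the database will grow.

**Outline of Technical Results:** Let $\nu_t$ be the size in round $t$ up to a constant factor, with $\nu_1\le\nu_2\le\cdots$. Put $\sigma_t=k/\nu_t$. With $g$ page reads per round, the fraction of the database that can be read in rounds $t,\dots,T$ is about
$$p_t=\min\{1,\;g(\sigma_t+\cdots+\sigma_T)\}.$$
Set $\sigma_0=p_0=1$. We show that, under bounded drift, the squared relative error in round $T$ is governed by
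$$V_T(g)=\sum_{t=0}^{T-1}\sigma_t\Big(\frac1{p_{t+1}}-\frac1{p_t}\Big).\tag{1}$$
The least $g\ge1$ with $V_T(g)\le\varepsilon^2$ is a sufficient budget up to a constant factor, and a necessary one up to a factor $O(\log\log\nu_T)$. The lower bound requires small $\varepsilon$, a large domain, and a drift bound above an absolute constant.

The table gives the resulting orders of magnitude, in page reads per round. It assumes $T\ge2$ and $\varepsilon^{-2}\le\nu_T/k$. The last row also assumes $\varepsilon\ge2^{-T/4}$.

| Size $\nu_t$ | Best algorithm | Best restarting algorithm |
|---|---|---|
| $n$ | $n/(kT)+\varepsilon^{-2}$ | $n/k$ |
| $\Delta t^a$, $0<a<1$ | $\Delta/(kT^{1-a})+\varepsilon^{-2}$ | $\Delta T^a/k$ |
| $\Delta t$ | $\Delta/(k\log T)+\varepsilon^{-2}$ | $\Delta T/k$ |
| $\Delta t^a$, $a>1$ | $\Delta/k+\varepsilon^{-2}$ | $\Delta T^a/k$ |
| $k2^t$ | between $T/(\varepsilon^2\log\log\nu_T)$ and $T/\varepsilon^2$ | $2^T$ |

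Linear growth is a threshold among the polynomial curves. Up to it, a budget of $O(\varepsilon^{-2})$ eventually suffices, however large the database was at the start. Beyond it, the initial size is paid for forever. Under repeated doubling no fixed budget suffices forever, but history saves an exponential factor.

Our contributions, all under bounded drift and nondecreasing curves, are the following.

- SWEEP-ESTIMATOR needs no size information and applies when the curve at most doubles per round. It already gives the exponential saving (Theorem 3.2).
- CASCADE-ESTIMATOR is told $\nu_t$ in round $t$. It attains (1) up to constants for every curve and every $T$, without knowing the future (Theorem 4.1). If the curve at most doubles per round, the size information can be replaced by $O(\log\nu_T)$ further reads per round (Theorem 6.1).
- We prove lower bounds for each individual curve against all page-reading algorithms (Theorem 5.1). A version that is weaker by polylogarithmic factors holds against arbitrary conjunctive queries on Boolean attributes (Theorem 5.3).

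**Paper Organization:** §2 sets up the model. §3 and §4 develop the two estimators, and §5 proves the lower bounds. §6 treats system design, §7 covers related work, and §8 lists what remains open.

## 2. MOTIVATION

We first define the model and then the budget that we want to determine. Throughout, $k\ge16$ and $0<\varepsilon\le1$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Model of Growing Hidden Web Databases

**Query Interface:** There are $m$ attributes with finite domains $U_1,\dots,U_m$. In round $t$ the database is a set $D_t\subseteq U=U_1\times\cdots\times U_m$. A query fixes some attributes. If at most $k$ tuples match, all are returned. Otherwise the query *overflows*, and the $k$ highest-ranked matches are returned with a flag. The *query tree* consists of the queries that fix a prefix of the attributes. The *history* $D_1,D_2,\dots$ is fixed in advance.

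Order $U$ lexicographically and call its intervals *ranges*. Write $n_t(I)=|D_t\cap I|$ and $n_t=|D_t|$. A *page read* at $x$ returns the $k$ smallest tuples that are at least $x$, or all of them if there are fewer.

**Lemma 2.1.** *Under any ranking, a page read can be performed with at most $2\sum_i|U_i|$ queries.*

*Proof.* The set $\{y\ge x\}$ is a disjoint union of at most $\sum_i|U_i|$ tree nodes. Query them in order, replacing each overflowing node by its children, until $k$ tuples have been collected from non-overflowing nodes. The page is completed inside any node that overflows. So the overflowing nodes lie on one path, and they have at most $\sum_i|U_i|$ children in total. ∎

Conversely, under lexicographic ranking two page reads answer any tree query. Lower bounds for page reads therefore apply to all drill-down algorithms. On a site that offers a range filter on a key and sorts by that key, page reads and queries are equivalent up to a factor of two.

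**Size Curves and Drift:** A *curve* is a sequence $k\le\nu_1\le\nu_2\le\cdots$. A history *follows the curve with drift $\kappa\ge1$* if:

- **(D1)** $n_t\ge k$ and $\nu_t/\kappa\le n_t\le\kappa\nu_t$ for all $t$.
- **(D2)** Whenever $r<t$ and a range $I$ has $n_r(I)\ge k$,
$$\frac1\kappa\cdot\frac{n_r(I)}{\nu_r}\le\frac{n_t(I)}{\nu_t}\le\kappa\cdot\frac{n_r(I)}{\nu_r}.$$

Some link between rounds is needed, since old answers say nothing about an unrelated database. Condition (D2) does not require any tuple to survive, and it lets aggregates jump by constant factors in any round.

When $k$ is at least logarithmic, bounded drift holds for random insertions and deletions over any data set, provided that the size does not shrink. The default experimental schedule of [1] is of this type. Bounded drift also holds when the database is redrawn from that data set in every round.

**Proposition 2.2.** *Fix any pool of $N$ tuples, a number $\beta\ge1$, and $2k/N\le\gamma_1\le\dots\le\gamma_T$. Suppose that each $D_t$ either contains each pool tuple independently with some probability in $[\gamma_t,\beta\gamma_t]$, or is a uniformly random subset of size $\gamma_tN$. Different rounds may be dependent in any way. If $k\ge C\beta\log(NT/\delta)$, then with probability at least $1-\delta$ the history follows $\nu_t=\gamma_tN$ with drift $4\beta$.*

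*Proof.* Ranges cut out at most $N^2$ nonempty subsets of the pool. Call such a subset, of size $u$, *large* in round $t$ if $\gamma_tu\ge k/(6\beta)$. Chernoff bounds apply to both kinds of sampling [3]. Except with probability $2e^{-k/(48\beta)}$, a large subset has between $\gamma_tu/2$ and $2\beta\gamma_tu$ tuples in $D_t$. Except with probability $2^{-k}$, any other subset has fewer than $k$. Take a union bound. A large subset stays large in later rounds, which gives (D2). The whole pool gives (D1). ∎

### 2.2 Objectives of Aggregate Estimation

An aggregate is $Q_t=\sum_{x\in D_t}f(x)$ with $|f|\le1$. This covers COUNT and bounded SUM, with any selection condition. An algorithm is *$\varepsilon$-accurate in round $T$* if its estimate is within $\varepsilon n_T$ of $Q_T$ with probability at least $2/3$. Its *budget* is a positive integer bounding its reads, or queries, in every round. A *restarting* algorithm uses only answers from round $T$.

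Fix $T$. Let $h_t=\sigma_t+\dots+\sigma_T$ for $1\le t\le T$, with $h_{T+1}=0$ and $h_0=\infty$. Define a nondecreasing function by $\varphi(x)=\sigma_t$ for $h_{t+1}<x\le h_t$. Then (1) becomes
$$V_T(g)=\frac1g\int_{\sigma_T}^{1/g}\frac{\varphi(x)}{x^2}\,dx,\tag{2}$$
read as $0$ if $g\sigma_T\ge1$. In particular, $gV_T(g)$ is nonincreasing in $g$. Define
$$\Gamma=\min\{g\ge1:V_T(g)\le\varepsilon^2\},\qquad \Lambda=\max_{1\le t\le T}\frac{\min\{1,\sigma_{t-1}/\varepsilon^2\}}{h_t}.$$

**Proposition 2.3.**

1. *For every curve, $\Lambda/2\le\Gamma\le\Lambda\ln(e\nu_T)$.*
2. *If $\nu_t=\Delta t^a$ with fixed $a\ge0$, both $\Gamma$ and $\Lambda$ have order*
$$\Big(k\sum_{t\le T}\frac1{\nu_t}\Big)^{-1}+\min\{\varepsilon^{-2},\nu_T/k\}.$$
3. *If $\nu_t=k2^t$ and $\varepsilon\ge2^{-T/4}$, then $\Gamma=\Theta(T/\varepsilon^2)$.*

*Proof.* (1) The first $t$ terms of (1) sum to at least $\sigma_{t-1}(1/p_t-1)$. So $V_T(g)\le\varepsilon^2$ forces $gh_t\ge p_t\ge\frac12\min\{1,\sigma_{t-1}/\varepsilon^2\}$. Conversely, $\Lambda\ge1$, and its definition gives $\varphi(x)\le\varepsilon^2\Lambda x$ for $\sigma_T<x\le1/\Lambda$. Substitute this into (2).

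(2) The choices $t=1$ and $t=T$ give the lower bound on $\Lambda$. For $1\le t<T$ we have $h_{t+1}\ge2^{-a}\sigma_t\min\{t,T-t\}$. Hence, if $gh_1\ge1$,
$$V_T(g)\le\frac1g\sum_{t=1}^{T-1}\frac{\sigma_t^2}{h_{t+1}^2}=O(1/g).$$
Also $V_T(\nu_T/k)=0$.

(3) Here $\varphi(x)=\Theta(x)$ on $(\sigma_T,1]$, so $V_T(g)=\Theta(g^{-1}\ln(2^T/g))$ for $1\le g\le2^T$. ∎

## 3. SWEEP-ESTIMATOR

Our first estimator crosses the domain once, over as many rounds as necessary. It keeps rereading a random sample of the ranges that it has passed.

### 3.1 Rereading Ranges Over Multiple Rounds

To *scan* a range $I$, read consecutive pages from its left end. Each page with $k$ tuples inside $I$ cuts off a range ending at its last tuple. Stop when $I$ is exhausted or a page has fewer than $k$ tuples inside $I$. Attach the remainder to the last range cut off; if there is none, leave $I$ whole. The resulting ranges are the *cells* of the scan. A scan may extend over several rounds.

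We measure all ranges in the target round $T$, by $\mu(I)=n_T(I)/\nu_T$. For $t\le T$,
$$n_t(I)\ge k\ \Rightarrow\ \mu(I)\ge\sigma_t/\kappa,\qquad n_t(I)\le k\ \Rightarrow\ \mu(I)\le\kappa\sigma_t.\tag{3}$$
The first implication is (D2). For the second, enlarge $I$ until it holds exactly $k$ tuples of $D_t$ and apply (D2). By (D1), $1/\kappa\le\mu(U)\le\kappa$.

**Lemma 3.1.** *Suppose that a range $I$ with $\mu(I)\ge\sigma_r/\kappa$ is scanned during rounds $r,\dots,r'$, where $r'\le T$. Then each cell has mass $\mu$ between $\sigma_{r'}/\kappa$ and $2\kappa\sigma_r$. If a read in round $t$ is charged $\sigma_t$, the total charge is at most $2\kappa\mu(I)$.*

*Proof.* The bounds on cells follow from (3) and the hypothesis. By (3), a read that cuts off a range is charged at most $\kappa$ times the mass of that range, and these ranges are disjoint. There is at most one other read, and it is charged at most $\sigma_r\le\kappa\mu(I)$. ∎

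### 3.2 Algorithm SWEEP-ESTIMATOR

**Algorithm 1** (integer parameter $g$). Start with a cursor at the first point of $U$, an empty list $L$, and weight $w=1$. In each round:

1. Scan every range in $L$ and replace it by its cells.
2. If the sweep is unfinished, read up to $g$ pages at the cursor. A full page cuts off a range and advances the cursor. A short page cuts off the rest of $U$. Add each new range to $L$ with probability $1/w$. The sweep is finished once all of $U$ has been cut off.
3. If the sweep is finished, output $w$ times the sum of $f$ over the current tuples in $L$.
4. While $|L|>g$, delete each range of $L$ independently with probability $1/2$ and double $w$.

A range that grows is split into more cells, and so receives more of the sample. A uniformly random drill-down path does not adapt in this way.

**Theorem 3.2.** *Suppose that the history has drift $\kappa$ and that $\nu_{t+1}\le2\nu_t$ for all $t$. SWEEP-ESTIMATOR uses at most $6\kappa g$ reads per round. If $gh_1>\kappa^2$, the sweep finishes by round $T$, and*
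$$\Pr\big[|\tilde Q_T-Q_T|>\varepsilon n_T\big]\le\frac{45\kappa^2\log_2(2n_T)}{g\varepsilon^2}.$$

*Proof.* At the end of a round, $L$ has at most $g$ ranges, each with fewer than $2k$ tuples. By (3), applied with the next round as target, each then holds at most $4\kappa k$ tuples. So a round costs at most $(4\kappa+2)g$ reads.

An unfinished sweep would have cut off disjoint ranges of total mass at least $gh_1/\kappa>\kappa\ge\mu(U)$, which is impossible.

For the error bound we may assume $g\ge3\kappa$. At any point of the execution, let $X^f$ be the sum of $f$ over the tuples of $D_T$ not yet passed by the cursor, plus $w$ times its sum over the tuples of $D_T$ in $L$. This is a martingale. It starts at $Q_T$ and equals the output in round $T$. Write $X$ for the case $f\equiv1$, and stop when $|X-n_T|>n_T/2$.

Every range in $L$ in round $t$ has mass at least $\sigma_t/\kappa$, except possibly the last range of the sweep. When a halving is due before the stop, it follows that $wg\sigma_t\nu_T/\kappa\le\frac32n_T$. As $\sigma_t$ never increases,
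$$w\sigma_t\nu_T\le3\kappa n_T/g\tag{4}$$
holds, up to the stop, whenever $w>1$ or a halving is due. In particular $w\le n_T$, so there are at most $\log_2n_T$ halvings.

At a halving each range has $n_T(I)\le2\kappa\sigma_t\nu_T$. The conditional variance is therefore at most
$$w^2\sum_{I\in L}n_T(I)^2\le2\kappa w\sigma_t\nu_T\,X\le9\kappa^2n_T^2/g.$$
Admitting a new range $I$ has variance at most $(w-1)n_T(I)^2\le(3\kappa^2n_T/g)\,n_T(I)$. These terms total at most $3\kappa^2n_T^2/g$.

Thus both stopped martingales have variance at most $9\kappa^2n_T^2\log_2(2n_T)/g$. Apply Chebyshev's inequality to $X$ with deviation $n_T/2$, and to $X^f$ with deviation $\varepsilon n_T$. ∎

## 4. CASCADE-ESTIMATOR

We now remove the logarithmic loss and the restriction on growth, using a constant-factor hint of the current size.

### 4.1 Problem of SWEEP-ESTIMATOR

SWEEP-ESTIMATOR keeps only what it can reread in one round, and it never returns to a discarded range. During slow growth, it could instead spread the rereading of a much larger sample over many rounds. Large samples take longer to refresh, however, and the right size depends on growth that has not happened yet. Maintaining every sample size at an equal share of the budget would again lose a logarithmic factor.

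### 4.2 Key Ideas of CASCADE-ESTIMATOR

**Nested Samples:** A *level-0 job* scans $U$. A *level-$(i+1)$ job* keeps each cell of a finished level-$i$ job, its *parent*, independently with probability $1/4$, and scans the kept cells. The most recently finished job of a level is *current*. Levels run up to $\lceil\log_4(\kappa|U|)\rceil$.

Each job will have at most two children, each a quarter as expensive as the parent. The work on all deeper levels then forms a geometric series.

**Virtual Clock:** The rounds occupy consecutive half-open intervals of a clock starting at $0$, and round $t$ has length $80g\sigma_t$. Let $\sigma(\theta)=\sigma_t$ when time $\theta$ lies in round $t$, and $\sigma(\theta)=1$ for $\theta<0$. A level-$i$ job ends after exactly $4^{-i}$ units of service. Its *stamp* is the value of $\sigma$ at its release. The schedule is as follows.

- A level-0 job is released at time $0$, and again whenever a level-0 job ends.
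- A job not on the last level releases a *first child* when it ends. It releases a *second child* at the first moment, if any, at which it is current and $\sigma$ is at most $1/8$ of its stamp.
- Service goes to the deepest level with an unfinished job, first come first served within that level. At any instant, endings are processed before releases, and first children before second children.

The schedule depends only on the curve so far. It does not depend on the data or on the random choices.

### 4.3 Algorithm CASCADE-ESTIMATOR

**Algorithm 2** (parameters $g\ge1$ and $\kappa$). In round $t$:

1. Receive $\nu_t$ and advance the schedule through the round.
2. In order of release, each job that was served for $a$ units in this round performs up to $\lfloor5\kappa^2a/\sigma_t\rfloor$ further reads. A job that ends with its scans incomplete is given no cells.
3. If $g\sigma_t>1/4$, scan $U$ and output $Q_t$ exactly.
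4. Otherwise let $d$ be the largest integer with $4^{-d}\ge g\sigma_t$. Scan the cells of the current level-$d$ job, and output $4^d$ times the sum of $f$ over their tuples. Output $0$ if there is no such job or if $16\kappa^2g$ reads do not suffice.

**Theorem 4.1.** *On every history that follows a curve with drift $\kappa$, CASCADE-ESTIMATOR uses at most $416\kappa^2g$ reads per round, and for every $T$ and $\varepsilon$,*
$$\Pr\big[|\tilde Q_T-Q_T|>\varepsilon n_T\big]\le64\kappa^2V_T(g)/\varepsilon^2.$$
*In particular, a budget of $O(\kappa^4\Gamma)$ gives $\varepsilon$-accuracy in round $T$.*

### 4.4 Theoretical Analysis

We first show that jobs finish promptly, and then that the jobs behind an estimate have small stamps.

**Lemma 4.2.** *A level-$i$ job ends within time $8\cdot4^{-i}$ of its release.*

*Proof.* No level-$j$ job is served while a level-$(j+1)$ job is unfinished. Hence every unfinished level-$(j+1)$ job is a child of the current level-$j$ job.

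Between the release and the end of the given job, only levels $j\ge i$ are served. Let $N_j$ count the level-$j$ jobs served in this period. Then $N_i\le2$. At most $N_j+1$ jobs are current at level $j$ during the period, so $N_{j+1}\le2(N_j+1)$. Thus $N_{i+a}\le2^{a+2}-2$, and the total service is at most $\sum_{a\ge0}2^{a+2}4^{-i-a}=8\cdot4^{-i}$. ∎

**Lemma 4.3.** *Suppose that $g\sigma_T\le1/4$ and $V=V_T(g)\le1$, and let $d$ be as in Step 4. At the end of round $T$ there is a current level-$d$ job $P_d$. Let $P_0,\dots,P_{d-1}$ be its ancestors, and let $\alpha_i$ be the stamp of $P_i$. Then*
$$\sum_{i<d}4^i\alpha_i\le\tfrac{16}3V.$$

*Proof.* Round $T$ ends at time $\tau=80gh_1$, and $\sigma(\tau-80gx)=\varphi(x)$. Put
$$z_i=\sigma(\tau-20\cdot4^{-i})=\varphi(4^{-i-1}/g).$$
Splitting (2) at the points $4^{-i}/g$ gives
$$V\ge3\sum_{i<d}4^iz_i.\tag{5}$$
As $d\ge1$, we get $z_0<1$, and so $\tau\ge20$. By Lemma 4.2 every level has a finished job by time $32/3$. Hence $P_d$ exists.

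Let $e_i$ be the time at which $P_i$ ends. Set $\theta_d=\tau$ and
$$\theta_{i-1}=\max\{e_{i-1},\ \theta_i-8\cdot4^{-i}\}.$$
Then $\theta_i\ge\tau-\frac83\,4^{-i}$.

We claim that $P_i$ is current at time $\theta_i$. This holds for $i=d$. Suppose that it holds for $i$, but that $P_{i-1}$ has been replaced by time $\theta_{i-1}$. Then $\theta_{i-1}=\theta_i-8\cdot4^{-i}$. The first child of the replacement is released after $P_i$ and ends by time $\theta_i$. This contradicts the claim for $i$.

Now let $i\ge1$. If $P_i$ is a second child, then $\alpha_i\le\alpha_{i-1}/8$. If it is a first child, there are two cases.

- If $\theta_{i-1}=e_{i-1}$, then $\alpha_i=\sigma(\theta_{i-1})$.
- Otherwise, $P_{i-1}$ has not released a second child by time $\theta_{i-1}$, since that child would have replaced $P_i$ by time $\theta_i$. Hence $\sigma(\theta_{i-1})>\alpha_{i-1}/8\ge\alpha_i/8$.

In both cases $\alpha_i\le8\sigma(\theta_{i-1})\le8z_i$.

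For $i=0$, apply Lemma 4.2 to $P_0$ and to the next level-0 job. It shows that $P_0$ was released no earlier than $\theta_0-16\ge\tau-20$, so $\alpha_0\le z_0$.

Altogether $4^i\alpha_i\le\frac12\,4^{i-1}\alpha_{i-1}+8\cdot4^iz_i$, with the first term absent for $i=0$. Sum over $i<d$ and use (5). ∎

*Proof of Theorem 4.1.* Step 2 uses at most $400\kappa^2g$ reads. Step 3 uses at most $8\kappa^2g$ by Lemma 3.1, and it is exact. So the read bound holds, and for the error bound we may assume $g\sigma_T\le1/4$ and $V\le1/64$.

Consider an ideal execution in which each of $P_0,\dots,P_d$, if it runs out of reads, completes its scans for free in the last round in which it is served. The final scan is also completed. Let $\Omega_i$ be the union of the cells of $P_i$, and let
$$X_i^f=4^i\sum_{x\in D_T\cap\Omega_i}f(x).$$
The schedule is deterministic, so this is a martingale. It starts at $Q_T$ and ends at the ideal output.

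By Lemma 3.1, applied inductively along the chain, each cell of $P_i$ holds at most $2\kappa\alpha_i\nu_T$ tuples of $D_T$. The conditional variance of $X^f_{i+1}$ is therefore at most $3\cdot16^i\cdot2\kappa\alpha_i\nu_T\,n_T(\Omega_i)$. Since $\mathbb E\,n_T(\Omega_i)=4^{-i}n_T$, Lemma 4.3 gives
$$\operatorname{Var}X_d^f\le6\kappa\nu_Tn_T\sum_{i<d}4^i\alpha_i\le32\kappa^2n_T^2V.\tag{6}$$

Apply Doob's maximal inequality with $f\equiv1$. Except with probability $32\kappa^2V$, we have $\mu(\Omega_i)\le2\kappa4^{-i}$ for all $i\le d$. We show that on this event no free reads are used.

By Lemma 3.1, the scans of $P_i$ have total charge at most $4\kappa^24^{-i}$. The reads allowed to $P_i$ are worth at least $5\kappa^24^{-i}-\sum\sigma_t$, where the sum is over the rounds in which $P_i$ is served. By Lemma 4.2, the rounds lying wholly within its lifetime contribute at most $4^{-i}/10$ to this sum. There are at most two other rounds, each contributing at most $\alpha_i$. Lemma 4.3 and $\alpha_d\le\alpha_{d-1}$ give $\alpha_i\le\frac{64}3V4^{-i}\le4^{-i}/3$. So the allowance exceeds $4\kappa^24^{-i}$, and it suffices.

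The final scan has charge at most $4\kappa^24^{-d}<16\kappa^2g\sigma_T$, so it also fits. Thus the real and ideal outputs agree on this event, and Chebyshev's inequality with (6) proves the error bound.

For the last assertion, take $g=192\kappa^2\Gamma$ and recall that $gV_T(g)$ is nonincreasing. ∎

## 5. LOWER BOUNDS

We now show that (1) is nearly optimal on each individual curve, even for algorithms that know the whole curve and the target round in advance.

### 5.1 Key Question: Can Any Estimator Do Better?

**Theorem 5.1.** *There is an absolute constant $\kappa_0$ with the following property. Fix a curve, a round $T$, $\varepsilon\le1/200$, and a domain with $\log|U|\ge C\log^2\nu_T$. Suppose that an algorithm with a budget of $G$ page reads is $\varepsilon$-accurate for COUNT in round $T$ on all histories that follow the curve with drift $\kappa_0$. Then*
$$G\ge c\Lambda\qquad\text{and}\qquad G\ge\frac{c\,\Gamma}{\log\log\nu_T}.$$
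*If the algorithm restarts, then $G\ge c\nu_T/k$. These bounds hold even for insertion-only histories.*

With Theorem 4.1 and Proposition 2.3, this proves the table in §1. The restarting bounds there are attained by reading the whole database.

The hard instances hide clusters in a sparse background, as in the static lower bounds of Ron and Tsur [4]. Here the clusters appear over time and inside earlier clusters, so that the uncertainties about different periods of growth add up.

### 5.2 Theoretical Analysis

Allow $g_t$ reads in round $t$. Let $c_0=4^{-10}$ and $R=C_0\log\nu_T$, where $C_0$ is a large constant. A *ladder* consists of rounds $1\le t_1<\dots<t_J\le T$ and numbers $s_j,y_j$ with
$$\sigma_{t_j}\le s_j\le\min\{\sigma_{t_j-1},y_j\},\qquad\sum_{t=t_j}^Tg_t\sigma_t\le y_j\le c_0,$$
$$s_{j+1}\le s_j/R,\qquad y_{j+1}\le y_j/4.$$
Its *value* is $S=\sum_js_j/y_j$.

**Lemma 5.2.** *For every ladder, an algorithm that is $\varepsilon$-accurate on the histories of Theorem 5.1 has $\varepsilon>\min\{1,\sqrt S\}/200$.*

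*Proof.* Put $\eta=\min\{1,\sqrt S\}/20$ and $\eta_j=\eta s_j/(y_jS)$, so that $\sum_j\eta_j=\eta$. We construct a random history under two hypotheses.

**Construction.** Let $Z_0$ be the least power of two that is at least $144J\nu_T$, and let $Z_j=(3/2)^jZ_0$. Let $b_0=Z_0$. For $j\ge1$, let $b_j$ be the largest power of two not exceeding $s_jZ_{j-1}$. Then $b_j\ge s_jZ_j/3$ and $b_{j+1}\le3b_j/R$ for $j\ge1$.

A *stage-$j$ piece* is a row of $b_j$ *sites*. Each site consists of one point, followed by one stage-$i$ piece for each $i$ with $j<i\le J$. The stage-0 piece is thus a fixed ordered set of at most $(1+Z_0)^{J+1}$ points. Since $J\le1+\log_2\nu_T$, we can identify it with an initial segment of $U$.

Initially only the stage-0 piece is *active*. At stage $j=1,\dots,J$, cut every active piece into aligned *blocks* of $b_j$ sites. Each block independently marks a uniformly random site in its middle half and tosses a coin. On heads, the stage-$j$ piece of the marked site becomes active. The probability of heads is $1/2$ under hypothesis $H_0$ and $1/2+\eta_j$ under $H_1$.

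*Era $j$* consists of the rounds $t_j\le t<t_{j+1}$, where $t_0=1$ and $t_{J+1}=T+1$. Let $j(t)$ be the era of round $t$. Let $a_t$ be the largest power of two not exceeding $\min_{r\le t}Z_{j(r)}/(48\nu_r)$. The database $D_t$ consists of the point of every $a_t$-th site in each active piece of stage at most $j(t)$. This history is insertion-only.

If $r$ is in era $i$ and $t$ is in era $j>i$, then $\nu_t/\nu_r\ge s_{i+1}/s_j\ge R^{j-i-1}$. So the minimum defining $a_t$ is at least $2/3$ of its last term. Hence, in era $j$,
$$\sigma_tZ_j/144\le ka_t\le\sigma_tZ_j/48\le b_j/16.\tag{7}$$
In particular $a_t\ge J$.

**Short ranges are simple.** In era $j$, the *owner* of a point is the innermost active piece of stage at most $j$ that contains it. By (7), each such piece has at least $16k$ tuples. Also, at least $4k$ tuples separate it from either end of the piece that hosts it.

A range with $n<2k$ tuples, traversed from left to right, can therefore at most leave one piece and then enter one piece. It splits into at most three parts, each with a single owner. These parts touch at most $(n+3)a_t$ sites of their owners in total. If $n\ge k$, one part contains a run of at least $(k/3-1)a_t\ge ka_t/6$ whole sites.

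**The drift is bounded.** The *progeny* of a stage-$i$ block consists of its own sites and, recursively, the sites of the pieces that they activate at stages $i,i+1,\dots$.

For $u\ge1$, at least $(R/3)^u$ blocks of this progeny toss coins at stage $i+u$. By Hoeffding's inequality, their fraction of heads is within $2^{-u}/10$ of the bias, except with probability $2\exp(-(R/12)^u/50)$. There are at most $2^i/s_i$ stage-$i$ blocks, and so at most $4\nu_T^2$ blocks in all. For large $C_0$, all these events hold together with probability at least $0.99$ under either hypothesis.

The block's own coin multiplies its size by $1$ or $2$. The later growth factors have relative deviations from $3/2$ that sum to at most $\frac23(\eta+\frac1{10})\le\frac1{10}$. Therefore
$$\text{each stage-}i\text{ block has progeny within a factor 2 of }(3/2)^{j-i+1}b_i\text{ after stage }j\ge i.\tag{8}$$
In era $j$, exactly a $1/a_t$ fraction of these sites hold tuples. With (7), this gives (D1).

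For (D2), it suffices to treat a range $I$ with $k\le n_r(I)<2k$, since larger ranges are disjoint unions of these. Let $r$ be in era $j$, let $t>r$ be in era $j'$, and put $\ell=ka_r$. By (7), we must show
$$n_t(I)=\Theta\big((3/2)^{j'-j}\ell/a_t\big).$$

*Upper bound.* The range is covered by at most three runs of total length at most $3\ell$. This settles the case $j'=j$. If $j'>j$, then $b_{j+1}\le\sigma_rZ_j\le144\ell$. So the runs are covered by stage-$(j+1)$ blocks of total length $O(\ell)$, and (8) applies.

*Lower bound.* The range contains a run of $\ell/6$ whole sites. This run holds at least $\ell/(12a_t)$ tuples, which settles $j'\le j+1$. Otherwise $b_{j+2}\le432\ell/R\le\ell/24$. So the run contains stage-$(j+2)$ blocks of total length at least $\ell/12$, and (8) applies again.

Thus, with probability at least $0.99$, the history follows the curve with an absolute drift $\kappa_0$.

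**Few coins are seen.** Answer the reads by a simulator that exposes randomness only when needed. For a read at $x$ in era $j$, it descends to the owner of $x$ and walks right until the page is complete. At each visited site, and for each applicable stage $i\le j$, it asks whether the site is the mark of its stage-$i$ block. If so, it looks at the coin of that block.

One read visits at most $J+(k+3)a_t\le\sigma_tZ_j/24$ sites. The number of stage-$i$ questions is therefore at most
$$A_i=\sum_{j\ge i}Z_jy_j/24\le Z_iy_i/15.$$
While fewer than $b_i/4$ sites of a block have been asked about, a question discovers its mark with conditional probability at most $4/b_i$. At most $4A_i/b_i$ blocks reach this limit. Under either hypothesis, the expected number of stage-$i$ coins seen is thus at most
$$8A_i/b_i\le2y_i/s_i.\tag{9}$$

**The hypotheses cannot be distinguished.** A stage-$i$ coin has Kullback–Leibler divergence at most $4\eta_i^2$ between $H_1$ and $H_0$, and the marks have none. By the chain rule and (9), the transcripts have divergence at most
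$$8\sum_i\eta_i^2y_i/s_i=8\eta^2/S\le1/50.$$
By Pinsker's inequality, their total variation distance is at most $1/10$.

**The sizes differ.** Let $Y_j$ count the sites of active pieces after stage $j$, so that $n_T=Y_J/a_T$. The mean of $Y_J$ under $H_1$ is at least $1+2\eta/3$ times its mean under $H_0$.

Given $Y_{j-1}$, the variance of $Y_j$ is at most $b_jY_{j-1}/4$. So stage $j$ adds at most $b_j/(9\,\mathbb EY_{j-1})\le s_j/9$ to the relative variance. The relative variance of $n_T$ is therefore at most $s_1/4$, and $s_1\le c_0\min\{1,S\}=400c_0\eta^2$. By Chebyshev's inequality, $n_T$ is within a factor $1\pm\eta/10$ of its mean with probability at least $0.99$.

Suppose that $\varepsilon\le\eta/10$. Since $(1+\eta/10)^2<(1+2\eta/3)(1-\eta/10)^2$, a threshold on the estimate identifies the hypothesis with error at most $1/3+0.02$ under each. But the two errors must sum to at least $9/10$. This is a contradiction. ∎

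*Proof of Theorem 5.1.* Take $g_t=G$. If $Gh_t\le y\le c_0$, then $t$, $y$ and $s=\min\{\sigma_{t-1},y\}$ form a ladder with $J=1$. As $200\varepsilon\le1$, Lemma 5.2 gives
$$\sigma_{t-1}<(200\varepsilon)^2y\le y.\tag{10}$$
For each $t$, either $Gh_t>c_0$ or (10) holds with $y=Gh_t$. This proves $G\ge c_0\Lambda$.

For the second bound, let $y_i=c_04^{-i}$ for those $i\ge0$ with $y_i/G>\sigma_T$. Let $t_i$ be the round with $h_{t_i}<y_i/G\le h_{t_i-1}$, and let $s_i=\sigma_{t_i-1}=\varphi(y_i/G)$. By (10), $s_i<y_i$. By (2),
$$V_T(G/c_0)\le3c_0\sum_is_i/y_i.$$

Group the indices by the value of $\lfloor\log_2(1/s_i)\rfloor$. The last index of a group carries at least $3/8$ of that group's sum. Let $q=\lceil\log_2R\rceil+1$. The last indices of the groups in any one residue class modulo $q$ form a ladder, whose value is below $(200\varepsilon)^2$ by Lemma 5.2. Therefore
$$V_T(G/c_0)\le8c_0q(200\varepsilon)^2\le q\varepsilon^2.$$
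It follows that $\Gamma\le qG/c_0$, and $q=O(\log\log\nu_T)$.

For a restarting algorithm, take $g_t=0$ for $t<T$. If $G\sigma_T\le c_0$, let $t_1$ be the first round with $\sigma_t\le c_0$, and let $s_1=y_1=c_0$. This ladder has value $1$, contradicting Lemma 5.2. ∎

### 5.3 Arbitrary Conjunctive Queries

A general conjunctive query can cut across all lexicographic ranges, so it needs a separate argument.

**Theorem 5.3.** *Fix a curve, a round $T$, $\varepsilon\le1/200$, and $m\ge C\log^2\nu_T$ Boolean attributes. Put $K=k+\log\nu_T\log m$. Suppose that an algorithm with a budget of $G$ conjunctive queries is $\varepsilon$-accurate for COUNT in round $T$, for all rankings and all histories that follow the curve with a sufficiently large absolute drift. Then $G\ge c(k/K)\Lambda$. If it restarts, then $G\ge c\nu_T/K$.*

For comparison, Lemma 2.1, Proposition 2.3 and Theorem 4.1 give a budget of $O(m\Lambda\log\nu_T)$ queries. Now take fixed $k$, $\nu_t=k2^t$, $n=\nu_T$ and $m=\lceil C\log^2n\rceil$. SWEEP-ESTIMATOR needs $O(\varepsilon^{-2}\log^3n)$ queries per round, while every restarting algorithm needs $\Omega(n/(\log n\log\log n))$.

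*Proof.* Let $K'=C_1K$ for a large constant $C_1$, and allow $G_t$ queries in round $t$. We prove Lemma 5.2 for ladders $(t_1,s,y)$ with $J=1$ and $g_t=6(K'/k)G_t$. Both bounds then follow as above.

**Background.** Let $N_t$ be the power of two in $[\nu_t,2\nu_t)$, and let $d=\log_2N_T$. We have $m\ge d+d^2$. For each distinct value $N$ of $N_t$, choose one uniformly random tuple under each prefix of length $\log_2N$.

The number of these tuples matching a query with $\ell$ predicates is a sum of independent indicators with mean $N2^{-\ell}$. Call the query *broad* if $N2^{-\ell}\ge K'$. There are at most $(2m+1)^d$ broad queries for each $N$, and each has at most $k$ matches with probability at most $e^{-K'/8}$. We can therefore fix backgrounds on which every broad query overflows. Round $t$ uses the background of size $N_t$. Background tuples rank above all others.

**Clusters.** Let $M$ be the power of two in $(1/(2s),1/s]$. For each prefix of length $\log_2M$, draw a coin as in Lemma 5.2, a uniformly random centre under that prefix, and a uniformly random set $F$ of $d$ attributes among the last $m-d$. The *box* of the prefix consists of the $2^d$ points that agree with the centre outside $F$.

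From round $t_1$ on, each box whose coin is heads adds $N_t/M$ of its points, evenly spaced in lexicographic order. The probability that some box contains a background tuple is at most $2N_TM2^{d-m}<0.01$. Outside this event, $n_T=N_T(1+\#\text{heads}/M)$. This expression has means in ratio $1+2\eta/3$ under the two hypotheses, and relative variance at most $1/(9M)\le s/4$.

**Drift.** Let $\lambda$ be the uniform probability measure on $U$. Let $\psi$ spread mass $1/M$ uniformly over each box whose coin is heads. Outside the exceptional event, every range satisfies
$$\big|n_t(I)-N_t\big(\lambda(I)+\mathbf 1_{t\ge t_1}\psi(I)\big)\big|\le4.$$
This gives (D1). If $n_r(I)\ge k\ge16$, the main term is at least $3k/4$ from round $r$ on, so it approximates the count within a factor $3/2$. This gives (D2) unless $r<t_1\le t$. In that case $\lambda(I)\ge3\sigma_r/8\ge3/(16M)$. So $\psi(I)\le\lambda(I)+2/M\le12\lambda(I)$, and (D2) holds again.

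**Coins seen.** Broad queries, and all queries before round $t_1$, are answered from the background. For any other query, keep $\ell'=\min\{\ell,d\}$ of its predicates, on a set $B$ of attributes. Then $2^{-\ell'}\le K'/N_t$. The simulator asks which boxes meet this shortened query, and exposes those boxes and their coins. The prior probabilities of meeting it sum to
$$M2^{-\ell'}\,\mathbb E\,2^{|F\cap B|}\le M2^{-\ell'}\Big(1+\frac d{m-d}\Big)^{\ell'}\le\frac{eMK'}{N_t}.$$

Let $\Pi$ be the total of these bounds over the budgets of rounds $t\ge t_1$. While the prior probabilities already spent on a box total at most $1/2$, its conditional probability of being met is at most twice the prior one. At most $2\Pi$ boxes pass this limit. So the expected number of coins seen is at most $4\Pi\le2y/s$.

This is (9). The divergence bound and the threshold test of Lemma 5.2 now apply unchanged. ∎

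## 6. SYSTEM DESIGN

We consider what the estimator must be told about the database and about the aggregate.

### 6.1 Dimension 1: Size Information

CASCADE-ESTIMATOR needs a rough current size. When growth per round is moderate, SWEEP-ESTIMATOR can supply it.

**Theorem 6.1.** *Suppose that the history has drift $\kappa$ and that $\nu_{t+1}\le2\nu_t$ for all $t$. There is an algorithm that knows $\kappa$ and its read budget $G$, but not the curve, and is $\varepsilon$-accurate in every round $T$ for which $G\ge C_\kappa(\Gamma+\log\nu_T)$. Here $C_\kappa$ is polynomial in $\kappa$.*

*Proof.* Put $\rho=4\kappa^2$. Run SWEEP-ESTIMATOR with parameter $g$, and let $t_0$ be the round in which its sweep finishes. From then on, let $\hat\nu_t$ be the running maximum of $wk\max\{|L|,1\}$, evaluated at Step 3. Start CASCADE-ESTIMATOR in round $t_0$, with independent randomness, the curve $\hat\nu$, drift bound $\kappa\rho^2$ and the same $g$. Choose $g$ as large as the budget permits.

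For large $C_\kappa$, with probability at least $5/6$ the martingale of Theorem 3.2 does not stop by round $T$. Condition on such an execution. Then $w\sum_{I\in L}\mu(I)$ lies in $[1/(2\kappa),3\kappa/2]$ for $t_0\le t\le T$. The upper bound $2\kappa\sigma_t$ on the masses gives $wk|L|\ge\nu_t/\rho$. The lower bound $\sigma_t/\kappa$ gives $wk(|L|-1)\le\frac32\kappa^2\nu_t$, and (4) gives $wk\le\kappa^2\nu_t$. So $\hat\nu_t$ is within a factor $\rho$ of $\nu_t$, and from round $t_0$ the history follows $\hat\nu$ with drift $\kappa\rho^2$.

The sweep was unfinished before round $t_0$, so $g(h_1-h_{t_0})\le\kappa^2$. Also $h_1\ge1/\Lambda\ge1/(2\Gamma)$. For large $C_\kappa$, it follows that $h_{t_0}\ge\rho/g$.

Let hats denote quantities of the curve $\hat\nu$. For $x\le1/g$, we have $\varphi(\rho x)=\sigma_t$ for some $t\ge t_0$ with $x\le h_t/\rho\le\hat h_t$. Hence $\hat\varphi(x)\le\rho\varphi(\rho x)$. By (2),
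$$\hat V_T(g)\le\rho V_T(g/\rho)\le\rho^2\varepsilon^2\Gamma/g.$$
Theorem 4.1 now bounds the conditional failure probability by $1/6$. ∎

### 6.2 Dimension 2: Query Model

Neither estimator consults $f$ when choosing its reads. An aggregate can therefore be specified afterwards, and evaluated from the stored pages with the same guarantee. The median of $O(\log(1/\delta))$ independent copies reduces the failure probability to $\delta$. Linear combinations of aggregates from several rounds, such as $n_T-n_{T-1}$, inherit the corresponding additive errors.

## 7. RELATED WORK

**Aggregate Estimation over Hidden Databases:** Dasgupta et al. [2] gave unbiased estimators for static databases. The closest work is that of Liu et al. [1], from whom we take the round model and the comparison between reissuing and restarting. Their estimators are unbiased without any drift assumption, but their errors are expressed through the variance of a drill down, and they give no lower bound for general algorithms. Sheng et al. [5] determined the cost of crawling a static database. Lemma 2.1 is a depth-first crawl stopped after one page.

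**Estimating Trees and Hidden Sets:** A drill down is a form of Knuth's tree-size estimator [6]. Stockmeyer [7] and Ron and Tsur [4] proved static lower bounds for related estimation problems, and our bounds for restarting are of the same kind. Splitting and pruning a population of nodes is the idea behind "go with the winners" [8] and stochastic enumeration [9]. Halving a sample when it outgrows its space is adaptive sampling [10]. SWEEP-ESTIMATOR combines these ideas with a slow crawl. Golowich et al. [11] analyze particle methods guided by approximate counts, and prove a lower bound for methods without lookahead in a different oracle model.

**Estimation over Dynamic Data:** Partial replacement of a sample across occasions is classical [12]. Formula (1) has the shape of a multistage sampling variance [13]; our results identify which sampling fractions a query budget can sustain. Rebuilding structures of geometrically spaced sizes in the background is a standard dynamization technique [14]. Dynamic trace estimation [15] and its generalization [16] save queries when consecutive inputs are close, starting from a good static estimator. In our setting the static problem is hard, and consecutive databases may be disjoint.

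## 8. CONCLUSION AND FUTURE WORK

For nondecreasing size curves with bounded drift, formula (1) determines the page-read budget for aggregate tracking up to a factor $O(\log\log\nu_T)$, under the conditions of Theorem 5.1. For constant and polynomial growth it does so up to a constant.

We have not closed the $\log\log$ gap. It arises because the stages of our hard instance are spaced far enough apart to keep the drift of every range bounded. For conjunctive queries, the exact dependence on the number of attributes is also open, as is the optimal dependence on $\kappa$. Databases that shrink by unbounded factors are not covered. Our constants are not optimized, and we report no experiments.
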